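\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\PP}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\lln}{\log\log n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\EDC}{EDC}

\title{The Efficient Determination Criterion in singular models\\ and the exact moment condition for BEKK-GARCH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
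Resende and Dorea proved that the Efficient Determination Criterion (EDC) is strongly consistent in regular partially nested models when the penalty grows faster than $\lln$. They applied this to BEKK-GARCH processes with moments of order 16. We prove a general theorem that admits penalties of order $\lln$ and needs no identifiability and no finite or nonsingular Fisher information. For BEKK-GARCH models, fourth moments make every penalty $c\lln$ with $c>1$ strongly consistent. For almost every true parameter, a penalty of order $\lln$ suffices under the covariance stationarity condition alone. Over all parameters, the number four is exact: for each $s<4$ we construct a BEKK process with moments of order $s$ and two nested models for which every penalty $o(\log n)$ fails.
\end{abstract}

\section{Introduction}

Order estimation by penalized likelihood goes back to Akaike \cite{akaike} and Schwarz \cite{schwarz}. Hannan \& Quinn \cite{hq} showed that $\lln$ is the smallest order of penalty giving strong consistency in autoregressions. Criteria with a general penalty $c_n$ were studied by Nishii \cite{nishii} and Sin \& White \cite{sw}, and for Markov chains by Zhao et al.\ \cite{zhao}, under the name EDC.

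Resende \& Dorea \cite{rd} extended the EDC to partially nested models. They obtained strong consistency for $c_n/\lln\to\infty$ and $c_n/n\to0$, provided that every correct model is regular. Their application to BEKK-GARCH requires moments of order 16. They left two problems: to weaken this moment condition, and to reach $c_n=O(\lln)$.

Kengne \cite{kengne}, following Bardet et al.\ \cite{bkk}, treated univariate causal processes with moments of order greater than four, and noted that a large multiple of $\lln$ suffices. That work assumes identifiability, an interior true parameter and nonsingular information. Without identifiability, Gassiat \& van Handel \cite{gvh} obtained $\lln$ penalties for independent data under local entropy conditions. Mendes \cite{mendes} obtained consistency in probability for regressions with dependent errors.

Here both problems of \cite{rd} are solved, and the regularity conditions are removed. Section 2 gives a general theorem in which the quadratic expansion of the log-likelihood is replaced by an approximation with polynomials of growing degree. Section 3 gives the results for BEKK-GARCH models, including the example showing that the moment condition is exact. The proofs are in the appendices.

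\section{General framework}

We use the setting of \cite{rd}. The models for a process $\X=\{X_t\}$ are indexed by multi-indices $k\le K$, ordered coordinatewise. Their parameter sets satisfy $\Theta_k\subseteq\Theta_{k'}$ for $k\le k'$, and $\Theta=\Theta_K\subseteq\R^d$. The process has \emph{order} $r\le K$: model $k$ is correct if and only if $k\ge r$. We fix a true parameter $\theta_r\in\Theta_r$, which need not be unique.

\begin{defn}
Let $L_{n,k}$ be the likelihood of model $k$, let $c_n>0$, and let $\gamma(k)$ be integer valued and strictly increasing, for instance the number of parameters. An EDC estimator $\hat r$ is a minimizer over $k\le K$ of
\[
\EDC(k)=-\sup_{\theta\in\Theta_k}\log L_{n,k}(\theta)+c_n\gamma(k).
\]
The choice $c_n=\frac12\log n$ gives the BIC.
\end{defn}

Let $\Lambda_n$ be the log-likelihood ratio, up to the effect of initial values. That is, $\Lambda_n$ is a continuous random function on $\Theta$ with $\Lambda_n(\theta_r)=0$ and, for each $k$,
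\begin{equation}\label{eq:init}
\sup_n\sup_{\theta\in\Theta_k}\left|\log L_{n,k}(\theta)-\log L_{n,r}(\theta_r)-\Lambda_n(\theta)\right|<\infty\quad a.s.
\end{equation}
Put $\Lambda_n^*=\sup_\Theta\Lambda_n$. Throughout, $j=\lceil\log_2n\rceil$, and \emph{eventually} means almost surely for all large $n$. Fix constants $a,b\ge0$.

\paragraph{Assumption A1} For each $\theta$, $\exp\Lambda_n(\theta)$ is a supermartingale with mean at most one.

\paragraph{Assumption A2} There are nonrandom compact sets $T_j\subseteq\Theta$ such that eventually $\Lambda_n^*=\sup_{T_j}\Lambda_n$.

\paragraph{Assumption A3} Eventually there is a random polynomial $Q_n$ of degree at most $j^a$ with $|\Lambda_n-Q_n|\le1$ on $T_j$.

\paragraph{Assumption A4} Eventually $\Lambda_n\ge-j^b$ on $T_j$.

\paragraph{Assumption A5} If $k\not\ge r$, then $\limsup_n n^{-1}\sup_{\Theta_k}\Lambda_n<0$ a.s.

\begin{thm}\label{thm:general}
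Under A1--A4,
\[
\limsup_{n\to\infty}\frac{\Lambda_n^*}{\lln}\le1+d(a+b)\quad a.s.
\]
If A5 also holds, then $\hat r\to r$ a.s.\ whenever
\[
\liminf_{n\to\infty}\frac{c_n}{\lln}>1+d(a+b)\qquad\text{and}\qquad\lim_{n\to\infty}\frac{c_n}{n}=0.
\]
\end{thm}

In regular models $a$ and $b$ can be taken arbitrarily small, which gives the Hannan--Quinn constant.

\begin{cor}\label{cor:regular}
Assume A1 and A5, and let $\theta_r$ be interior to $\Theta$. Suppose that, almost surely, a maximizer of $\Lambda_n$ converges to $\theta_r$, the matrix $-D^2\Lambda_n(\theta_r)/n$ has a positive definite limit, $D^3\Lambda_n=O(n)$ uniformly near $\theta_r$, and $D^1\Lambda_n(\theta_r)=O(\sqrt{n\lln})$. Then $\hat r\to r$ a.s.\ if $\liminf c_n/\lln>1$ and $c_n/n\to0$.
\end{cor}

These are the hypotheses of \cite[Theorem 1]{rd} for a genuine likelihood, with the bound on third derivatives taken locally uniformly. The constant 1 cannot be lowered. For i.i.d.\ $\mathcal N(0,\theta)$ data with $\Theta_0=\{1\}$ correct and $\Theta_1=[\frac12,2]$, the law of the iterated logarithm (LIL) gives $\limsup\Lambda_n^*/\lln=1$.

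The proof of Theorem \ref{thm:general} reduces the supremum over $T_j$ to a maximum over $j^{O(1)}$ nonrandom points, whatever the shape of $T_j$. The reduction applies interpolation at Fekete points to a power of a polynomial, a device from the theory of admissible meshes \cite{bbcl}.

\section{BEKK-GARCH order estimation}

The BEKK model is due to Engle \& Kroner \cite{ek}, and its ergodic theory to Boussama et al.\ \cite{bfs}. Comte \& Lieberman \cite{cl} proved asymptotic normality of the maximum likelihood estimator under moments of order 8. Avarucci et al.\ \cite{abz} showed that moments of the data play a role in the multivariate likelihood that they do not have in the univariate one.

Fix the dimension $m$, an integer $N\ge1$ and maximal lags $p,q\ge1$. A parameter $\theta\in\R^d$ lists the entries of $m\times m$ matrices $C=C'$, $A_{ls}$ and $B_{ls}$. On symmetric matrices, with the Frobenius norm and the positive semidefinite order, define
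\[
\cA_l(S)=\sum_{s=1}^NA_{ls}SA_{ls}',\qquad \cB_l(S)=\sum_{s=1}^NB_{ls}SB_{ls}' .
\]
These maps are \emph{positive}, that is, they preserve the order. The model is
\begin{equation}\label{eq:bekk}
X_t=H_t^{1/2}\eps_t,\qquad H_t=H_t(\theta_r),\qquad
H_t(\theta)=C+\sum_{l=1}^q\cA_l(X_{t-l}X_{t-l}')+\sum_{l=1}^p\cB_l(H_{t-l}(\theta)),
\end{equation}
where $\eps_t\sim\mathcal N(0,I)$ is independent of the past. In lag selection, $k=(k_1,k_2)$ and the elements of $\Theta_k$ have $B_{ls}=0$ for $l>k_1$ and $A_{ls}=0$ for $l>k_2$. Any other nested restrictions on the coefficients are also allowed. Model $k$ is correct if $H_t(\theta)=H_t$ a.s.\ for some $\theta\in\Theta_k$.

\paragraph{B1} The sets $\Theta_k$ are compact. On $\Theta$, the matrix $C$ is positive definite and the spectral radius $\rho(\sum_l\cB_l)$ is less than 1.

\paragraph{B2} At $\theta_r$ we have $\rho(\sum_l\cA_l+\sum_l\cB_l)<1$, and $\X=\{X_t\}_{t\in\mathbb Z}$ is the stationary solution of \eqref{eq:bekk}.

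\medskip
B2 is the stationarity condition of \cite{rd}. By \cite[Theorem 2.4]{bfs}, the solution exists, is ergodic and has finite variance. The spectral condition in B1 makes $H_t(\theta)$ well defined. Put $\Phi_0=\mathrm{Id}$, $\Phi_i=0$ for $i<0$, and for $i\ge1$
\[
\Phi_i=\sum_l\cB_l\Phi_{i-l},\qquad\Psi_i=\sum_l\Phi_{i-l}\cA_l .
\]
With the matrix $\Psi_0=\sum_i\Phi_i(C)$, we have
\begin{equation}\label{eq:arch}
H_t(\theta)=\Psi_0+\sum_{i\ge1}\Psi_i(X_{t-i}X_{t-i}').
\end{equation}
Let
\[
l_t(\theta)=-\tfrac12\log\det H_t(\theta)-\tfrac12X_t'H_t(\theta)^{-1}X_t,\qquad
\Lambda_n(\theta)=\sum_{t=1}^n\bigl(l_t(\theta)-l_t(\theta_r)\bigr).
\]
The computable $\log L_{n,k}$ is the sum of the $l_t$ with the recursion started from fixed positive semidefinite values. A fixed number of initial terms may be omitted.

Models with too many lags are not regular. The function $H_t(\theta)$ is even in each redundant matrix, so the information is singular. Moreover, if $N=1$ and the true parameter $(C,A,B)$ has order $(1,1)$, then for every $x\in[0,1]$ the same process has the representation of order $(2,2)$ with intercept $C+xBCB'$ and
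\[
A_1=A,\quad A_2=\sqrt x\,BA,\quad B_1=\sqrt{1-x}\,B,\quad B_2=\sqrt x\,B^2 .
\]

We use one or the other of two further conditions. Call a family of matrices $(G_s)$ \emph{transversal} if, after the zero matrices are discarded, the differential of $(v,x)\mapsto(v'G_sx)_s$ is onto at every zero with $v\ne0$ and $x\ne0$. A single invertible matrix is transversal.

\paragraph{B3} $E|X_t|^4<\infty$.

\paragraph{B4} The parameter $\theta_r$, with $p_0$ lags of $H_t$ and $q_0$ lags of $X_tX_t'$, satisfies one of the following:
\begin{itemize}
\item[(i)] $p_0=0$, and $(A_{ls})_{s\le N}$ is transversal for each $l$;
\item[(ii)] $p_0=N=1$, $q_0\ge1$, both $B=B_{11}$ and $\Psi_{q_0}$ are invertible, and every subfamily of $(B^{q_0-l}A_{l1})_{l\le q_0}$ is transversal;
\item[(iii)] for all large $i$, $\Phi_i(xx')$ is positive definite for every $x\ne0$.
\end{itemize}

B4 restricts neither the moments nor the fitted models. It holds for every model of order $(1,1)$ or $(0,q_0)$ with $N=1$ and invertible matrices, diagonal and scalar ones included.

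\begin{thm}\label{thm:bekk}
Let $\X$ have order $r$. Assume B1, B2 and $c_n/n\to0$.
\begin{itemize}
\item[(a)] Under B3, $\limsup\Lambda_n^*/\lln\le1$ a.s., and $\hat r\to r$ a.s.\ if $\liminf c_n/\lln>1$.
\item[(b)] Under B4, there is a nonrandom $c^*<\infty$ with $\limsup\Lambda_n^*/\lln\le c^*$ a.s., and $\hat r\to r$ a.s.\ if $\liminf c_n/\lln>c^*$. For all $m$, $N$, $p_0\ge0$ and $q_0\ge1$, condition B4 holds for Lebesgue almost every parameter with these lags.
\item[(c)] In every case, there is a nonrandom $c^{**}<\infty$ with $\limsup\Lambda_n^*/\log n\le c^{**}$ a.s., and $\hat r\to r$ a.s.\ if $\liminf c_n/\log n>c^{**}$.
\end{itemize}
In particular, the BIC is strongly consistent under either B3 or B4.
\end{thm}

The next result shows that the exponent in B3 cannot be lowered, that the exceptional set in (b) cannot be removed, and that the rate in (c) is attained.

\begin{thm}\label{thm:sharp}
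Let $0<s<4$. There exist a strictly stationary BEKK process of order $(0,1)$, with parameter $\theta_0$ and $E|X_t|^s<\infty$, and a set $\Theta_1\ni\theta_0$ satisfying B1, such that
\[
\PP\Bigl(\limsup_{n\to\infty}\frac{\sup_{\Theta_1}\Lambda_n}{\log n}>0\Bigr)>0 .
\]
Hence, for the models $\Theta_0=\{\theta_0\}\subset\Theta_1$, no penalty $c_n=o(\log n)$ is strongly consistent. If $s\ge2$, the process satisfies B2. If $s<4/3$, the example can be chosen so that the BIC, with $\gamma$ counting the free parameters of the two families of laws, is not strongly consistent.
\end{thm}

We will use the two results below.

\begin{thm}[Cuny {\cite[Theorem 2.3]{cuny}}]\label{thm:cuny}
Let $M_n$ be the partial sums of stationary, ergodic, square integrable martingale differences in a separable Hilbert space. Then $M_n/\sqrt{2n\lln}$ is a.s.\ relatively compact. For each $u$,
\[
\limsup_{n\to\infty}\frac{|\langle u,M_n\rangle|}{\sqrt{2n\lln}}=\bigl(E\langle u,M_1\rangle^2\bigr)^{1/2}\quad a.s.
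\]
\end{thm}

\begin{thm}[Carbery \& Wright {\cite[Theorem 8]{cw}}]\label{thm:cw}
Let $\mu$ be a probability measure with a log-concave density on a Euclidean space, and let $P\not\equiv0$ be a polynomial of degree at most $D$. Then $\mu(|P|\le x\int|P|\,d\mu)\le c_Dx^{1/D}$ for $x>0$, where $c_D$ depends only on $D$.
\end{thm}

\section{Conclusion}

Penalties of order $\lln$ do not require a regular model. For nested BEKK-GARCH models they work for every process with fourth moments, and for almost every covariance stationary process. Below four moments there are processes that require the order $\log n$.

As in \cite{rd}, the noise is Gaussian and the bound $K$ is known. The constant $c^*$ in Theorem \ref{thm:bekk}(b) depends on $\theta_r$ and $\Theta$, and we have not found its best value. The two models in Theorem \ref{thm:sharp} differ by restrictions on the coefficients. We do not know whether the same failure occurs between unrestricted models that differ only in their lags.

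\appendix

\section{Proof of Theorem \ref{thm:general}}

The first lemma is the classical property of Fekete points.

\begin{lem}\label{lem:fekete}
Let $T\subset\R^d$ be compact and nonempty, and let $D\ge0$. There are nodes $\theta_1,\dots,\theta_M\in T$, with $M\le(D+1)^d$, and functions $a_i:T\to[-1,1]$ such that $Q(\theta)=\sum_ia_i(\theta)Q(\theta_i)$ on $T$ for every polynomial $Q$ of degree at most $D$.
\end{lem}

\begin{proof}
Let $P_1,\dots,P_M$ be a basis of the restrictions of these polynomials to $T$. Choose the nodes to maximize $|\det(P_l(\theta_i))|$. By Cramer's rule, $a_i(\theta)$ is the determinant with $\theta_i$ replaced by $\theta$, divided by the original determinant.
\end{proof}

Fix $\eta>0$ and put
\[
s_j=\lceil j^{b+\eta}\rceil,\qquad u_j=\bigl(1+\eta+d(a+b+\eta)\bigr)\log j .
\]
Take the nodes of $T_j$ for the degree $s_jj^a$. They are nonrandom, and their number is $M_j=O(j^{d(a+b+\eta)})$. By A1 and the maximal inequality for nonnegative supermartingales, the probability that $\Lambda_n(\theta_i)>u_j$ for some $n$ and some node is at most $M_je^{-u_j}=O(j^{-1-\eta})$. By the Borel--Cantelli lemma, eventually $\Lambda_n\le u_j$ at all nodes.

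By A3 and A4, the polynomial $P_n=Q_n+j^b+1$ is eventually nonnegative on $T_j$, and it is at most $u_j+j^b+2$ at the nodes. Lemma \ref{lem:fekete}, applied to $P_n^{s_j}$, gives
\[
\sup_{T_j}P_n\le M_j^{1/s_j}(u_j+j^b+2)=u_j+j^b+2+o(1),
\]
since $M_j^{1/s_j}=1+O(j^{-b-\eta}\log j)$. We have $\Lambda_n\le P_n-j^b$ on $T_j$, so A2 gives $\Lambda_n^*\le u_j+3$ eventually. As $\log j\sim\lln$, letting $\eta\to0$ proves the first assertion.

By \eqref{eq:init} and $\Lambda_n(\theta_r)=0$,
\begin{equation}\label{eq:compare}
\EDC(k)-\EDC(r)\ge c_n\bigl(\gamma(k)-\gamma(r)\bigr)-\sup_{\Theta_k}\Lambda_n-O(1).
\end{equation}
For $k>r$ the right side is at least $c_n-\Lambda_n^*-O(1)$, which tends to infinity. For $k\not\ge r$ it tends to infinity by A5 and $c_n=o(n)$. This proves Theorem \ref{thm:general}.

For Corollary \ref{cor:regular}, Taylor's formula shows that the maximizer is within $O(\sqrt{\lln/n})$ of $\theta_r$. So A2 holds for the ball $T_j$ of radius $j^\eta2^{-j/2}$ about $\theta_r$. On this ball $|\Lambda_n|=O(j^{2\eta})$, and $\Lambda_n$ differs from its quadratic Taylor polynomial by $O(j^{3\eta}2^{-j/2})$. Thus A3 and A4 hold with $a=\eta$ and $b=3\eta$, for every $\eta>0$. \qed

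\section{Proof of Theorem \ref{thm:bekk}}

B1 and B2 are assumed throughout. The letter $c$ denotes a large constant, independent of $j$, $n$, $t$ and $\theta$, which may change from line to line. Define
\[
R_t(\theta)=H_t^{-1/2}H_t(\theta)H_t^{-1/2}-I,\qquad g_t(\theta)=\norm{R_t(\theta)},\qquad h(\theta)=E\min(1,g_t(\theta)^2).
\]
Then $\Lambda_n(\theta)=\sum_{t=1}^n\phi(R_t(\theta),\eps_t)$, where
\[
\phi(R,e)=-\tfrac12\log\det(I+R)+\tfrac12e'R(I+R)^{-1}e .
\]

\begin{lem}\label{lem:basic}
There is $\lambda<1$ such that the following hold on $\Theta$, with $W_t=1+\sum_{i\ge0}\lambda^i|X_{t-i}|^2$.
\begin{itemize}
\item[(i)] There is $S=S(\theta)$ with $I\le S\le cI$ and $\sum_l\cB_l(S)\le\lambda S$.
\item[(ii)] The norms of $\Phi_i$ and $\Psi_i$, and their Lipschitz constants in $\theta$, are at most $c\lambda^{2i}$.
\item[(iii)] $I/c\le H_t(\theta)\le cW_tI$. The functions $H_t(\cdot)$ and $g_t$ are $cW_t$-Lipschitz, $l_t$ is $cW_t^2$-Lipschitz, and $h$ is $c$-Lipschitz.
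\item[(iv)] Almost surely, $W_t=o(|t|)$ and $|\eps_t|^2\le c\log|t|$ for large $|t|$, and \eqref{eq:init} holds.
\end{itemize}
\end{lem}

\begin{proof}
The matrix $S=\sum_{i\ge0}(\sum_l\cB_l)^i(I)$ is continuous in $\theta$. Hence $\sum_l\cB_l(S)=S-I\le\lambda_0^pS$ for some $\lambda_0<1$. By induction $\Phi_i(S)\le\lambda_0^iS$, and positivity gives $\norm{\Phi_i}\le c\lambda_0^i$. Also
\[
\Phi_i(\theta)-\Phi_i(\theta')=\sum_{u+l+v=i}\Phi_u(\theta)\bigl(\cB_l(\theta)-\cB_l(\theta')\bigr)\Phi_v(\theta').
\]
Taking $\lambda^2\in(\lambda_0,1)$ gives (i) and (ii). Item (iii) follows from \eqref{eq:arch}, $H_t(\theta)\ge C$ and $EW_t<\infty$.

The growth bounds in (iv) follow from the Borel--Cantelli lemma. Changing the initial values changes $H_t(\theta)$ by at most $\lambda^t$ times a finite random variable, uniformly in $\theta$. Both versions are at least $I/c$, and $\sum_t\lambda^t(1+|X_t|^2)<\infty$ a.s. This gives \eqref{eq:init}.
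\end{proof}

The next lemma extends to GARCH terms the random coefficient representation of BEKK-ARCH processes in \cite{pw,mp}.

\begin{lem}\label{lem:memory}
The process can be realized together with i.i.d.\ standard Gaussian sequences $\omega_1,\omega_2,\dots$ so that the following holds. For a large fixed integer multiple $L_j$ of $j$, there are variables $g_t^j(\theta)\ge0$, $t\ge L_j$, such that:
\begin{itemize}
\item[(i)] $g_t^j(\theta)^2$ is a ratio of polynomials in finitely many coordinates of $\omega_{t-L_j+1},\dots,\omega_t$. Both have degree at most $4m$ in each $\omega_u$ separately, and the denominator is bounded below by a positive constant.
\item[(ii)] $E\min(1,\sup_\Theta|g_t-g_t^j|)\le16^{-j}$. Hence, eventually, $\sum_{t=L_j}^{2^j}\sup_\Theta|g_t-g_t^j|\le1$.
\end{itemize}
\end{lem}

\begin{proof}
At $\theta_r$, write $\Psi_i(S)=\sum_sG_{is}SG_{is}'$, a finite sum for each $i\ge1$. Keep $(X_t)_{t\le0}$. With $\omega_t=(\eta_t,(\xi_{tis})_{i,s})$ independent of this past, put
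\[
X_t=\Psi_0^{1/2}\eta_t+\sum_{i,s}\xi_{tis}G_{is}X_{t-i},\qquad t\ge1 .
\]
The conditional law of $X_t$ is $\mathcal N(0,H_t)$, so the law of $\X$ is unchanged. For $u\ge0$, let $X^u_t$ be zero for $t\le u$ and follow the same recursion for $t>u$. By induction, $X^u_t$ is affine in each of $\omega_{u+1},\dots,\omega_t$ separately.

Let $\Sigma=EX_tX_t'$. Since $\Sigma=\Psi_0+\sum_{i\ge1}\Psi_i(\Sigma)$ and $\Psi_0>0$, there is $\lambda_1\in(\lambda,1)$ with $\sum_{i\ge1}\lambda_1^{-i}\Psi_i(\Sigma)\le\Sigma$. The second moment matrix $D_t$ of $X_t-X_t^u$ equals $\Sigma$ for $t\le u$, and equals $\sum_{i\ge1}\Psi_i(D_{t-i})$ for $t>u$. By induction, $D_t\le\lambda_1^{t-u}\Sigma$ for all $t$.

Define $H_t^j(\theta)$ and $g_t^j(\theta)$ by using $X^{t-L_j}$ in \eqref{eq:arch}. The entries of $H^j_t(\theta)$ have degree at most 2 in each $\omega_u$, and
\[
g_t^j(\theta)^2=\Tr\bigl[(H_t^j(\theta_r)^{-1}H_t^j(\theta)-I)^2\bigr].
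\]
This gives (i), with denominator $(\det H_t^j(\theta_r))^2$.

The variable $e_t=\sup_\Theta\norm{H_t(\theta)-H_t^j(\theta)}$ has mean at most $c\sum_i\lambda^{2i}\lambda_1^{(L_j-i)/2}\le c\lambda_1^{L_j/2}$. The map $H\mapsto H^{-1/2}$ is bounded and Lipschitz on $\{H\ge I/c\}$, so $|g_t-g_t^j|\le cW_te_t$. By $\min(1,x)\le\sqrt x$ and the Cauchy--Schwarz inequality, the mean in (ii) is at most $c\lambda_1^{L_j/4}$. This is at most $16^{-j}$ for a large enough multiple. The last assertion follows by Borel--Cantelli.
\end{proof}

We choose the multiple so that also $\lambda^{L_j}\le64^{-j}$.

\begin{lem}\label{lem:local}
Eventually, for all $\theta\in\Theta$,
\[
\Lambda_n(\theta)\le cj\qquad\text{and}\qquad\Lambda_n(\theta)\le cj^2-nh(\theta)/c .
\]
Moreover A1, A2 and A5 hold, with $T_j=\{\theta\in\Theta:h(\theta)\le j^32^{-j}\}$.
\end{lem}

\begin{proof}
A1 holds because $\exp\phi(R,\cdot)$ is a ratio of Gaussian densities. If $x_i$ are the eigenvalues of $R$, then
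\[
Ee^{\phi(R,\eps_t)/2}=\prod_i\Bigl(\frac{2\sqrt{1+x_i}}{2+x_i}\Bigr)^{1/2}\le\exp\bigl(-\min(1,\norm R^2)/c\bigr).
\]
So $\exp(\Lambda_n/2+V_n/c)$ is a supermartingale, where $V_n=\sum_{t=1}^n\min(1,g_t^2)$.

Take a net of $\Theta$ with mesh $16^{-j}$ and at most $e^{cj}$ points. By Lemma \ref{lem:basic}, moving to the nearest net point eventually changes $\Lambda_n$, $V_n$ and $nh$ by at most 1. The maximal inequality at the net points and Borel--Cantelli give, eventually and on all of $\Theta$,
\begin{equation}\label{eq:crude}
\Lambda_n/2+V_n/c\le cj .
\end{equation}

If $Y\in[0,1]$, then $Ee^{-Y}\le e^{-EY/2}$. Independent variables $Y_t\in[0,1]$ therefore satisfy
\[
\PP\Bigl(\sum Y_t\le\tfrac12\sum EY_t-x\Bigr)\le e^{-x}.
\]
Apply this with $x=cj$ to $Y_t=\min(1,g_t^j(\theta)^2)$, for each net point and each residue class modulo $L_j$ of times $t\in[L_j,2^{j-1}]$. Summing over the classes and using Lemma \ref{lem:memory}(ii), we get $V_n\ge nh/c-cj^2$ on $\Theta$, eventually. With \eqref{eq:crude}, this proves both inequalities.

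It follows that $\Lambda_n<0$ outside $T_j$ eventually, which gives A2. If $k\not\ge r$, then $h$ is continuous and positive on the compact set $\Theta_k$, which gives A5.
\end{proof}

Let $F_t(\theta)$ be the right side of the recursion in \eqref{eq:bekk}, with the true $H_{t-l}$ in place of $H_{t-l}(\theta)$. Put
\[
Y_t=\bigl(1,(X_{t-l}X_{t-l}')_{l\le q},(H_{t-l})_{l\le p}\bigr),
\]
and let $\mathcal V$ be the linear span of the support of $Y_t$. Then $F_t(\theta)-H_t=\cE_\theta Y_t$ for a linear map $\cE_\theta$ on $\mathcal V$. Put $\delta(\theta)=\norm{\cE_\theta}$. With $\Delta_t=H_t(\theta)-H_t$, we have
\begin{equation}\label{eq:delta}
\cE_\theta Y_t=\Delta_t-\sum_l\cB_l(\Delta_{t-l}),\qquad\Delta_t=\sum_{i\ge0}\Phi_i(\theta)\cE_\theta Y_{t-i}.
\end{equation}

\begin{lem}\label{lem:delta}
$\delta(\theta)^2\le ch(\theta)$ on $\Theta$.
\end{lem}

\begin{proof}
There is $\eta>0$ such that $\PP(\norm{\cE Y_t}>\eta)\ge2\eta$ for all linear maps $\cE$ of norm one on $\mathcal V$. Otherwise, by compactness, such a map would vanish on the support of $Y_t$. By \eqref{eq:delta},
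\[
\norm{\cE_\theta Y_t}\le c\sum_{l=0}^p\norm{H_{t-l}}g_{t-l}(\theta).
\]
The norms $\norm{H_{t-l}}$ are at most $c$ outside an event of probability $\eta$. So $\max_{l}g_{t-l}(\theta)\ge\delta(\theta)/c$ with probability at least $\eta$. The lemma follows by stationarity, since $\delta$ is bounded.
\end{proof}

In the next proof we normalize by a distance between models, as is usual without identifiability; see \cite{gvh}.

\begin{lem}\label{lem:four}
Under B3, $\limsup\Lambda_n^*/\lln\le1$ a.s.
\end{lem}

\begin{proof}
Consider the Hilbert space of square summable sequences $u=(u_i)_{i\ge0}$ of linear maps from $\mathcal V$ to symmetric matrices. Define
\[
\cD_tu=\sum_i\lambda^iu_iY_{t-i},\qquad\cR_tu=H_t^{-1/2}(\cD_tu)H_t^{-1/2},\qquad\cI(u)=\tfrac12E\norm{\cR_tu}^2 .
\]
By B3, $E\norm{\cD_t}^2<\infty$. For $u=u(\theta)=(\lambda^{-i}\Phi_i(\theta)\cE_\theta)_i$ we have $R_t(\theta)=\cR_tu$, and Lemma \ref{lem:delta} gives
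\begin{equation}\label{eq:coercive}
\norm u^2\le c\delta(\theta)^2\le ch(\theta)\le c\,\cI(u).
\end{equation}

Both $H_t$ and $H_t(\theta)$ are at least $I/c$. So the eigenvalues $1+x$ of $I+R_t(\theta)$ lie in $[(1+z_t)^{-1},1+z_t]$, where $z_t=c\norm{\cD_t}\norm u$. In particular $|x|\le z_t$ and $0\le x-\log(1+x)\le x^2/(1+x)\le z_t^2$. Use these bounds when $z_t>1$, and Taylor's formula when $z_t\le1$. For $R=R_t(\theta)$ we obtain
\[
\Bigl|\phi(R,e)-\tfrac12\Tr[R(ee'-I)]-\tfrac14\norm R^2+\tfrac12|Re|^2\Bigr|\le c(1+|e|^2)z_t^2\min(1,z_t).
\]

By \eqref{eq:coercive}, $\norm{u(\theta)}\to0$ uniformly on $T_j$. The ergodic theorem and dominated convergence show that the sum of these errors is $o(n\norm u^2)$, uniformly on $T_j$. The quadratic forms $\frac14\norm{\cR_tu}^2-\frac12|(\cR_tu)\eps_t|^2$ have integrable Hilbert--Schmidt norm and mean $-\frac12\cI(u)$. Their averages converge in that norm, by the ergodic theorem. Hence, uniformly on $T_j$,
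\[
\Lambda_n(\theta)=\langle u,M_n\rangle-\tfrac n2(1+o(1))\cI(u),\qquad M_n=\tfrac12\sum_{t=1}^n\cR_t^*(\eps_t\eps_t'-I).
\]

Here $E\langle u,M_1\rangle^2=\cI(u)$. Apply Theorem \ref{thm:cuny} to a countable dense set of $u$. Almost surely, every cluster point $z$ of $M_n/\sqrt{2n\lln}$ satisfies $\langle u,z\rangle\le\cI(u)^{1/2}$ for all $u$. Relative compactness and \eqref{eq:coercive} then give
\[
\langle u(\theta),M_n\rangle\le(1+o(1))\sqrt{2n\,\cI(u(\theta))\lln}
\]
uniformly in $\theta$. Maximizing over the value of $\cI(u)$ completes the proof.
\end{proof}

Without B3 the information may be infinite. The following tail estimate takes its place. Its constants do not depend on the number $L$ of blocks, although the total degree grows with $L$.

\begin{lem}\label{lem:tail}
Let $f=P/Q\ge0$, where $P$ and $Q$ are polynomials in independent standard Gaussian vectors $\omega_1,\dots,\omega_L$, of degree at most $D$ in each vector, and $\inf Q>0$. Suppose that $\PP(f>1)\le\pi\le e^{-\sigma L}$, with $\sigma>0$. Then
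\[
\PP(f>x)\le c\,\pi\log(e/\pi)\,x^{-\alpha},\qquad x\ge1,
\]
where $c$ and $\alpha>0$ depend only on $D$ and $\sigma$.
\end{lem}

\begin{proof}
We first fix all blocks but one. In this part the constants depend only on $D$, and we may assume $P\not\equiv0$. Let $\mu$ be the Gaussian law of the remaining block, conditioned on a box. Apply Theorem \ref{thm:cw} and Markov's inequality to $P$ and to $Q$. This gives exponential tails for $\log f$ about $\log(\int|P|d\mu/\int Q\,d\mu)$, and hence about the logarithm of any median $M$ of $f$:
\begin{equation}\label{eq:bmo}
\mu(|\log(f/M)|\ge x)\le ce^{-\beta x},\qquad\beta=1/(2D).
\end{equation}

Let $\pi_0$ be the probability of $\{f>1\}$ in the remaining block. We claim that
\begin{equation}\label{eq:jn}
\pi_0\le\tfrac12\quad\Longrightarrow\quad\PP(f>x)\le c\pi_0x^{-\beta}\quad(x\ge1).
\end{equation}
We use the stopping argument of John \& Nirenberg \cite{jn}. Bisect the space repeatedly into boxes of equal Gaussian measure, cycling through the coordinates. Select the maximal boxes on which $\{f>1\}$ has conditional probability above $1/4$. By martingale convergence they cover $\{f>1\}$ up to a null set, and their total measure is at most $4\pi_0$. On each of them the conditional probability is at most $1/2$, so $f$ has a median $M\le1$ there. Summing \eqref{eq:bmo} over these boxes gives \eqref{eq:jn}.

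Let $\alpha\le\beta/4$, $G=f^\alpha1_{\{f>1\}}$ and $\Ent G=E(G\log G)-EG\log EG$. Still in one block, we claim that
\begin{equation}\label{eq:ent}
\Ent G\le c\alpha^2EG+c\pi_0\log(e/\pi_0).
\end{equation}
If $\pi_0\le1/2$, then \eqref{eq:jn} gives $E(G\log G)\le c\pi_0$ and $\pi_0\le EG\le c\pi_0$, and \eqref{eq:ent} follows. If $\pi_0>1/2$, a median $M$ of $f$ exceeds 1, and $EG\ge M^\alpha/2$. Put $\chi(z)=z\log z-z+1$, so that $\chi\ge0$, $\chi(0)=1$ and $\chi(e^y)\le y^2e^{|y|}$. By \eqref{eq:bmo},
\[
\Ent G\le M^\alpha E\chi(G/M^\alpha)\le M^\alpha\bigl(c\alpha^2+\PP(f\le1)\bigr)\le c\alpha^2M^\alpha+cM^{\alpha-\beta}.
\]
This gives \eqref{eq:ent} again.

Now let all blocks vary. The entropy of a function of independent blocks is at most the sum of its expected entropies in each block \cite[Chapter 4]{blm}. The function $x\log(e/x)$ is concave and increasing on $[0,1]$. So \eqref{eq:ent} gives
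\[
\Ent G\le L\bigl(c\alpha^2EG+c\pi\log(e/\pi)\bigr).
\]
All terms are finite, because $\inf Q>0$. On the other hand, $G$ vanishes outside an event of probability at most $\pi$. Jensen's inequality gives $\Ent G\ge EG\log(1/\pi)\ge\sigma L\,EG$. Choose $\alpha$ with $c\alpha^2\le\sigma/2$. Then $EG\le c\pi\log(e/\pi)$, and Markov's inequality finishes the proof.
\end{proof}

Let $\bar R_t(\theta)$ be defined as $R_t(\theta)$, with $H_t(\theta)$ replaced by
\[
\sum_{i\le L_j}\Phi_i\Bigl(C+\sum_l\cA_l(X_{t-i-l}X_{t-i-l}')\Bigr).
\]
It is a polynomial in $\theta$ of degree at most $2L_j+2$. By Lemma \ref{lem:basic}, eventually,
\begin{equation}\label{eq:poly}
\sup_\Theta\norm{R_t-\bar R_t}\le c\lambda^{L_j}W_t\le16^{-j},\qquad1\le t\le2^j .
\end{equation}

\begin{lem}\label{lem:upper}
Eventually, $g_t(\theta)\le j^c$ for all $\theta\in T_j$ and $1\le t\le2^j$.
\end{lem}

\begin{proof}
For $t<L_j$ use $g_t\le cW_t$. For $t\ge L_j$ and a fixed $\theta\in T_j$, Lemma \ref{lem:memory} gives $\PP(g_t^j(\theta)>1)\le2j^32^{-j}$. For large $j$ this is at most $e^{-\sigma L_j}$, with a fixed $\sigma>0$. By Lemma \ref{lem:tail},
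\[
\PP\Bigl(\max_{L_j\le t\le2^j}g_t^j(\theta)>x\Bigr)\le cj^4x^{-2\alpha},\qquad x\ge1 .
\]
Apply this at the $O(j^d)$ nodes of $T_j$ for the degree $2L_j+2$, with $x$ a large power of $j$. By Borel--Cantelli, Lemma \ref{lem:memory}(ii) and \eqref{eq:poly}, eventually $\norm{\bar R_t}\le j^c$ at all nodes. Lemma \ref{lem:fekete} extends this bound to $T_j$, at the cost of a factor $O(j^d)$. Then use \eqref{eq:poly} again.
\end{proof}

\begin{lem}\label{lem:lower}
Under B4, eventually $H_t\le j^cH_t(\theta)$ for all $\theta\in T_j$ and $1\le t\le2^j$.
\end{lem}

\begin{proof}
On $T_j$ we have $\delta(\theta)^2\le cj^32^{-j}$. We first show that, for some $\nu$, eventually
\begin{equation}\label{eq:onestep}
H_t\le(1+1/j)F_t(\theta)+j^\nu I,\qquad\theta\in T_j,\ |t|\le2^j .
\end{equation}

\emph{Case (iii).} Iterating $H_t\ge\sum_l\cB_l(H_{t-l})$ at $\theta_r$ gives $H_t\ge\Phi_i(H_{t-i})$. So, for a large fixed $i_0\ge p+q$,
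\[
H_t\ge c^{-1}\max_{i_0\le i\le i_0+p+q}\norm{H_{t-i}}\,I .
\]
Eventually $|X_u|^2\le cj\norm{H_u}$ for all $|u|\le2^{j+1}$. The recursion then gives $\norm{H_u}\le cj\max_{1\le l\le p+q}\norm{H_{u-l}}$ for $t-i_0<u<t$. Iterating, we find $|Y_t|I\le j^cH_t$. Hence $F_t(\theta)\ge(1-j^c\delta(\theta))H_t$, which implies \eqref{eq:onestep}.

\emph{Cases (i) and (ii).} Let $(Z_{ti})_i$ list the matrices $X_{t-l}X_{t-l}'$, $1\le l\le p+q$, together with $H_{t-p}$ in case (ii). Substitute the true recursion for $H_{t-1},H_{t-2},\dots$ until only these matrices remain. This expresses $Y_t$ as a fixed linear function of $(1,(Z_{ti})_i)$, and gives
\[
F_t(\theta)=C_\theta+\sum_i\cP_{i,\theta}(Z_{ti})
\]
with positive maps $\cP_{i,\theta}$. Each $\cP_{i,\theta_r}$ has the form $S\mapsto\sum_sG_sSG_s'$ with $(G_s)$ transversal. Indeed, in case (ii) the family is either $(B^p)$ or a subfamily from B4 multiplied on the left by an integer power of $B$.

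The constant 1 and the lower triangular entries of the $Z_{ti}$ are linearly independent. By \eqref{eq:arch}, a linear relation between them reads $a_0+\sum_{l\ge1}X_{t-l}'S_lX_{t-l}=0$, with symmetric $S_l$. There is no first nonzero $S_l$, because $X_{t-l}$ has a density given its past. So all $S_l$ vanish, and $a_0=0$. In case (ii), the map $\Psi_i=\cB_1^{i-q_0}\Psi_{q_0}$ is invertible for $i\ge q_0$. Taking $l>p+q$ shows that the coefficient of $H_{t-p}$ is zero, and then all coefficients are zero. Consequently
\[
\norm{C_\theta-C_{\theta_r}}+\sum_i\norm{\cP_{i,\theta}-\cP_{i,\theta_r}}\le c\delta(\theta).
\]

Fix $i$, and put $f_\theta(v,x)=v'\cP_{i,\theta}(xx')v\ge0$ for unit vectors $v,x$. The function $f_{\theta_r}-f_\theta$ is bounded by $c\delta$, is $c\delta$-Lipschitz, and is nonpositive on the zero set of $f_{\theta_r}$. If this set is nonempty, transversality and compactness show that the distance to it is at most $c\sqrt{f_{\theta_r}}$. If it is empty, then $f_{\theta_r}\ge1/c$. In both cases
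\[
f_{\theta_r}-f_\theta\le c\delta\sqrt{f_{\theta_r}}\le\frac{f_{\theta_r}}{j+1}+cj\delta^2 .
\]
Decompose each $Z_{ti}$ into rank one matrices, and use $\Tr Z_{ti}\le2^j$, which holds eventually. We obtain
\[
\frac j{j+1}H_t\le F_t(\theta)+c(\delta+j2^j\delta^2)I\le F_t(\theta)+cj^4I,
\]
which gives \eqref{eq:onestep}.

\emph{Iteration.} Take $S$ from Lemma \ref{lem:basic}(i). Eventually $H_t\le2^jS$ for $|t|\le2^j$. By induction on $i$, using \eqref{eq:onestep} and the positivity of the $\cB_l$,
\[
H_t\le(1+1/j)^i\bigl[H_t(\theta)+(ij^\nu+\lambda^i2^j)S\bigr],\qquad-2^j+ip\le t\le2^j .
\]
Take $i=L_j$, and use $S\le cI\le cH_t(\theta)$.
\end{proof}

\begin{lem}\label{lem:A3A4}
Under B4, Assumptions A3 and A4 hold for some $a$ and $b$.
\end{lem}

\begin{proof}
By Lemmas \ref{lem:upper} and \ref{lem:lower} and by \eqref{eq:poly}, there is $\kappa=j^c$ with the following property. Eventually, $I+R_t(\theta)$ and $I+\bar R_t(\theta)$ lie between $I/\kappa$ and $\kappa I$ for all $\theta\in T_j$ and $1\le t\le2^j$. Put $U=I-(I+\bar R_t)/\kappa$. Then $0\le U\le(1-\kappa^{-2})I$ and
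\[
(I+\bar R_t)^{-1}=\kappa^{-1}\sum_{i\ge0}U^i,\qquad\log\det(I+\bar R_t)=m\log\kappa-\sum_{i\ge1}\frac{\Tr U^i}i .
\]
In $\Lambda_n$, replace $R_t$ by $\bar R_t$ and cut both series at $i\le j^2\kappa^2$. The result is a polynomial $Q_n$ of degree at most $j^a$, for some $a$. Its error on $T_j$ is at most $cj2^j\kappa^2(16^{-j}+e^{-j^2})$, which tends to zero. This proves A3.

Fix $\theta\in T_j$. Let $\phi_t^*=\phi(R_t(\theta),\eps_t)$ if $I/\kappa\le I+R_t(\theta)\le\kappa I$, and $\phi_t^*=0$ otherwise. This event is predictable. On it, $\phi_t^*$ has conditional variance at most $\kappa^2g_t^2/2$ and conditional mean in $[-\kappa g_t^2/2,0]$, and $g_t^2\le m\kappa^2\min(1,g_t^2)$. Since $2^jh(\theta)\le j^3$, Doob's inequality gives
\[
E\max_{n'\le2^j}\Bigl|\sum_{t=1}^{n'}\phi_t^*\Bigr|\le c\kappa^4j^3 .
\]
Apply Markov's inequality and Borel--Cantelli at the $O(j^{ad})$ nodes of $T_j$ for the degree $j^a$. Eventually $|\Lambda_n|\le j^c$ at these nodes, and so $|Q_n|\le j^c+1$ there. Lemma \ref{lem:fekete} extends the bound to $T_j$, with a larger $c$. This proves A4.
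\end{proof}

\begin{lem}\label{lem:generic}
For given $m$, $N$, $p_0$ and $q_0\ge1$, condition B4 holds for almost every parameter.
\end{lem}

\begin{proof}
The map $((G_s),v,x)\mapsto(v'G_sx)_s$ is a submersion where $v,x\ne0$. By the parametric form of Sard's theorem, almost every family is transversal. This settles the case $p_0=0$.

Let $p_0=N=1$. For invertible $B$, the map $(A_{l1})\mapsto(B^{q_0-l}A_{l1})$ is a linear bijection, so the transversality conditions hold almost everywhere. The polynomial $\det\Psi_{q_0}$ is not identically zero: take $A_{q_01}=I$ and the other $A_{l1}$ zero. Hence (ii) holds almost everywhere.

In the remaining cases there is, besides $B=B_{11}$, another matrix $B_*=B_{ls}$. Consider the $m^2$ products
\[
B^uB_*B^{2m-u-v}B_*B^v,\qquad0\le u,v<m .
\]
They span all $m\times m$ matrices when $B$ is diagonal with distinct positive entries and all entries of $B_*$ equal 1, by the Vandermonde determinant. Since spanning is the nonvanishing of a polynomial, they span for almost every $(B,B_*)$. For $i\ge i_0=2m+2l$, we have $\Phi_i(xx')\ge\sum_GB^{i-i_0}Gxx'G'(B^{i-i_0})'$, where $G$ runs over these products. So (iii) holds if in addition $B$ is invertible.
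\end{proof}

Lemma \ref{lem:local} gives A1, A2, A5 and the bound in (c). Lemma \ref{lem:four} gives the bound in (a). The bound in (b) follows from Lemma \ref{lem:A3A4} and Theorem \ref{thm:general}, and the last assertion of (b) is Lemma \ref{lem:generic}. In each case, consistency follows from \eqref{eq:compare}. \qed

\section{Proof of Theorem \ref{thm:sharp}}

The process has three blocks, $X_t=(U_t,V_t,Z_t)$, and the first two drive the volatility of the third. At a time when $|U_t|/|V_t|$ is exceptionally large, a small change of parameter removes almost all of a large conditional variance of $Z_{t+1}$. The same change costs only $O(1)$ at earlier times. Notation in this appendix is independent of that in Appendix B.

Choose $\upsilon\in(s/2,2)$, an integer $\ell\ge2$ and a number $\alpha$ with
\[
\ell\upsilon<\alpha<\beta:=2\ell-2 .
\]
This is possible because $\upsilon<2$. Fix $\kappa$ with $0<\kappa<1/\upsilon-\ell/\alpha$, and put $\vartheta=1-\upsilon/\alpha\in(0,1)$.

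For each $M$ there is a linear map $\Gamma$ from $\R^M$ to real symmetric matrices, of arbitrarily large size, with $\Gamma(x)^2=|x|^2I$. It is given by a real representation of the Clifford relations. We write $\Gamma$ for any such map. Let $\xi_t\in\R$, $g_t,\tilde g_t\in\R^M$, $\eta_t$ and $\tilde\eta_t$ be independent standard Gaussian variables, and define
\begin{align*}
U_t&=\sqrt{a_*}\,\Gamma\bigl(\sqrt\epsilon\,\xi_t,\ g_t/\sqrt M\bigr)U_{t-1}+\eta_t,\\
V_t&=\sqrt{b_*}\,\Gamma\bigl(\sqrt{\vartheta\epsilon}\,\xi_t,\ \tilde g_t/\sqrt M\bigr)V_{t-1}+\tilde\eta_t .
\end{align*}
We take the common dimension of $U_t$ and $V_t$ larger than $2\alpha$. This is a BEKK model of order $(0,1)$ with $C=I$. Its coefficient matrices are $\sqrt{a_t}$ and $\sqrt{b_t}$ times orthogonal matrices, where
\[
a_t=a_*\bigl(\epsilon\xi_t^2+|g_t|^2/M\bigr),\qquad b_t=b_*\bigl(\vartheta\epsilon\xi_t^2+|\tilde g_t|^2/M\bigr).
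\]
Put $w_t=\log(a_t/b_t)$. Determine $a_*$ and $b_*$ by $Ea_t^\upsilon=1$ and $Ee^{\alpha w_t}=1$. Let $\tilde E$ denote expectation under the tilted density $e^{\alpha w_t}$.

\begin{lem}\label{lem:constants}
For small $\epsilon>0$ and then large $M$,
\[
Eb_t^\upsilon<1,\qquad\mu:=\tilde Ew_t>0,\qquad\tilde E\log b_t>0,\qquad\tilde E\log a_t-\ell\mu>\alpha\kappa\mu .
\]
\end{lem}

\begin{proof}
Let $\Omega(x,y)=\log Ea_t^xb_t^y$. As $M\to\infty$, it converges to the function obtained by replacing $|g_t|^2/M$ and $|\tilde g_t|^2/M$ by 1. Since $\xi_t^2$ has variance 2, this limit is a linear function plus $\epsilon^2(x+\vartheta y)^2+O(\epsilon^3)$. The conditions $\Omega(\upsilon,0)=\Omega(\alpha,-\alpha)=0$ determine the linear part, and we get
\[
\lim_{\epsilon\to0}\lim_{M\to\infty}\epsilon^{-2}\Omega(x,y)=(x+\vartheta y)(x+\vartheta y-\upsilon).
\]
The limit is negative at $(0,\upsilon)$. By convexity, the gradients also converge. At $(\alpha,-\alpha)$ this gives
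\[
\epsilon^{-2}\bigl(\tilde E\log a_t,\tilde E\log b_t\bigr)\to(\upsilon,\vartheta\upsilon).
\]
Hence $\epsilon^{-2}\mu\to\upsilon^2/\alpha$ and $(\tilde E\log a_t-\ell\mu)/(\alpha\mu)\to1/\upsilon-\ell/\alpha>\kappa$.
\end{proof}

By Jensen's inequality, $Ea_t^{s/2}<1$ and $Eb_t^{s/2}<1$. Iterating the recursions backwards gives a stationary solution with moments of order $s$. Put $\pi_t=|U_t|^2/|V_t|^2$ and $\bar\pi_t=\max(1,\pi_t)$. The next proof uses the Cram\'er--Lundberg change of measure and standard facts on random walks \cite{asmussen}.

\begin{lem}\label{lem:excursion}
For each $\eta>0$ there is $p_*>0$ with the following property. For all large $x$, with probability at least $p_*$, there is a time $\tau\in[1,x^\alpha]$ such that
\[
\pi_\tau\ge x,\qquad\sum_{t=0}^{\tau-1}\bar\pi_t^\beta\le\eta\pi_\tau^\beta,\qquad|U_\tau|^2\pi_\tau^{-\ell}\ge x^{\alpha\kappa}.
\]
\end{lem}

\begin{proof}
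Let $W_t=\sup_{i\ge0}(w_t+\dots+w_{t-i+1})$, so that $W_t=\max(0,W_{t-1}+w_t)$. The maximal inequality gives $\PP(W_t>\log x)\le x^{-\alpha}$. Since $Ew_t<0$, we have $\PP(W_t=0)>0$.

Given all coefficient matrices, $U_t$ and $V_t$ are independent isotropic Gaussian vectors. Their variances are $\sum_{i\ge0}a_t\cdots a_{t-i+1}$ and $\sum_{i\ge0}b_t\cdots b_{t-i+1}$, whose ratio is at most $e^{W_t}$. So $\pi_t\le e^{W_t}F_t$, where $F_t$ is a ratio of independent chi-square variables, independent of $W_t$, with $EF_t^\alpha<\infty$. Therefore $\PP(\bar\pi_t>x)\le cx^{-\alpha}$. Since $\beta>\alpha$,
\begin{equation}\label{eq:pi}
E\min\bigl(1,(\bar\pi_t/x)^\beta\bigr)\le cx^{-\alpha}.
\end{equation}

For $\sigma\ge0$, let $\tilde\PP_\sigma$ be the law under which the coefficients at each time $t>\sigma$ are tilted by $e^{\alpha w_t}$. Put $\Sigma_t=w_{\sigma+1}+\dots+w_t$, and let $T$ be the first $t>\sigma$ with $\Sigma_t>\log x$. Choose $\kappa'>\kappa$ that also satisfies the last inequality of Lemma \ref{lem:constants}. For a constant $A$, let $G_\sigma$ be the intersection of three events:
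\begin{itemize}
\item[(1)] $W_\sigma=0$, and $\Sigma_t>0$ for $\sigma<t\le T$;
\item[(2)] $\max_{0\le t\le\sigma}W_t\le\log x$ and $\sum_{t=0}^\sigma\bar\pi_t^\beta\le x^\beta$;
\item[(3)] $\Sigma_T\le\log x+A$, $\ T-\sigma\le A\log x$, $\ \sum_{\sigma<t\le T}\bar\pi_t^\beta\le Ax^\beta$, $\ \pi_T\ge x/A$, $\ |V_T|\ge1$, and $|U_T|^2\pi_T^{-\ell}\ge x^{\alpha\kappa'}$.
\end{itemize}

Since $\mu>0$, event (1) has $\tilde\PP_\sigma$-probability at least some $3p_1>0$, independent of $x$ and $\sigma$. By \eqref{eq:pi}, event (2) fails with probability at most $c(\sigma+1)x^{-\alpha}$. This is at most $p_1$ for $\sigma\le p_2x^\alpha$, if $p_2\in(0,\frac12)$ is small and $x$ is large.

We turn to (3). Under $\tilde\PP_\sigma$, the products of the $a_t$ and of the $b_t$ grow exponentially. Multiply $U_t$ by the inverse of the product of its coefficient matrices since time $\sigma$. The result is $U_\sigma$ plus a partial sum of a convergent series, whose sum is conditionally a nondegenerate Gaussian vector. The same holds for $V_t$. Hence
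\[
|U_t|^2/(a_{\sigma+1}\cdots a_t)\qquad\text{and}\qquad|V_t|^2/(b_{\sigma+1}\cdots b_t)
\]
have finite positive limits, and $\sup_{t>\sigma}|\log\pi_t-\Sigma_t|<\infty$ a.s. By the law of large numbers, as $x\to\infty$,
\[
\frac{T-\sigma}{\log x}\to\frac1\mu,\qquad|V_T|\to\infty,\qquad\frac{\log(|U_T|^2\pi_T^{-\ell})}{\log x}\to\frac{\tilde E\log a_t-\ell\mu}\mu>\alpha\kappa' .
\]
The overshoot $\Sigma_T-\log x$ is tight, as the steps have positive mean and finite variance. The expected number of visits of the walk to a unit interval is bounded, so $\sum_{\sigma<t<T}e^{\beta\Sigma_t}$ has mean at most $cx^\beta$. Thus, for large $A$ and all large $x$, event (3) fails with probability at most $p_1$. By stationarity this probability does not depend on $\sigma$.

We conclude that $\tilde\PP_\sigma(G_\sigma)\ge p_1$. Undoing the tilt at the stopping time $T$,
\[
\PP(G_\sigma)=\tilde E_\sigma\bigl[e^{-\alpha\Sigma_T};G_\sigma\bigr]\ge p_1e^{-\alpha A}x^{-\alpha},\qquad0\le\sigma\le p_2x^\alpha .
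\]
On $G_\sigma$, the time $T$ is the first $t\ge0$ with $W_t>\log x$, and $\sigma$ is the last zero of $W$ before it. So the events $G_\sigma$ are disjoint, and their union has probability at least $p_1p_2e^{-\alpha A}$.

Finally put $\tau=T+1$, and take a large constant $A'$. With a fixed positive conditional probability,
\[
|\eta_\tau|,|\tilde\eta_\tau|\le1,\qquad\sqrt{b_\tau}\in[2,3],\qquad\sqrt{a_\tau}\in[A'+1,A'+2].
\]
Since $|U_T|,|V_T|\ge1$, we then have $|U_\tau|\ge|U_T|$ and $A'^2/16\le\pi_\tau/\pi_T\le(A'+3)^2$. The required inequalities follow, for $A'$ large and then $x$ large.
\end{proof}

We now construct the third block. Define an $\ell\times\ell$ matrix $S_0(u,v)$, quadratic in the real variables $u,v$, and a function $\varphi$ by
\[
z'S_0(u,v)z=v^2z_1^2+\sum_{i=1}^{\ell-1}(uz_i-vz_{i+1})^2,\qquad\varphi(y)=\frac{y^\ell}{1+y+\dots+y^{\ell-1}} .
\]
Let $\varphi_y$ be the affine function tangent to $\varphi$ at $y$, so that $\varphi_0=0$. Let $e_\ell$ be the last coordinate vector, and put
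\[
S_y(u,v)=S_0(u,v)-u^2\varphi_y(v^2/u^2)\,e_\ell e_\ell',\qquad\varsigma(u,v)=\min_{z_\ell=1}z'\bigl(I+S_0(u,v)\bigr)z .
\]
The entries of $S_y$ are quadratic forms in $(u,v)$. The number $\varsigma$ is the conditional variance of the last coordinate of $\mathcal N(0,I+S_0)$ given the others. It is even in $u$ and in $v$.

\begin{lem}\label{lem:pencil}
There is $y_1\in(0,1)$ such that $S_y(u,v)\ge0$ for all $u,v$ and all $y\in[0,y_1]$. For $uv\ne0$ we have $\varsigma(u,v)\ge u^2\varphi(v^2/u^2)$. If also $|v|\le|u|$, then $\varsigma(u,v)\le u^2\varphi(v^2/u^2)+\ell^3$.
\end{lem}

\begin{proof}
Let $uv\ne0$. The numbers $d_0=-vz_1$ and $d_i=uz_i-vz_{i+1}$, $1\le i<\ell$, are coordinates on $\R^\ell$. They satisfy $\sum_{i=0}^{\ell-1}u^{\ell-1-i}v^id_i=-v^\ell z_\ell$. By the Cauchy--Schwarz inequality,
\[
\min_{z_\ell=1}z'S_0(u,v)z=u^2\varphi(v^2/u^2).
\]
This gives the lower bound for $\varsigma$. The minimum is at most $v^2$, its value at $z=e_\ell$. So the minimizer has $|d_i|\le|v|$. If $|v|\le|u|$, then $|z_i|\le|z_{i+1}|+1$, and hence $|z|^2\le\ell^3$. This gives the upper bound.

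It remains to show that $\varphi_y\le\varphi$ on $[0,\infty)$ for small $y$. The function $\varphi$ is convex on some interval $[0,\bar y]$, where the inequality is clear. The ratio $\varphi(x)/x$ is increasing, and $\varphi'(y)\to0$ as $y\to0$. So for $x\ge\bar y$ and small $y$ we have $\varphi_y(x)\le\varphi'(y)x\le\varphi(x)$.
\end{proof}

By a theorem of Calder\'on \cite{calderon}, a nonnegative biquadratic form in $(u,v)\in\R^2$ and $z\in\R^\ell$ is a sum of squares of bilinear forms. Thus $S_y(u,v)=(uG_1+vG_2)(uG_1+vG_2)'$ for some matrices $G_1,G_2$. For vectors $U$ and $V$ put
\[
S_y[U,V]=GG',\qquad G=G_1\otimes\Gamma(U)\otimes I+G_2\otimes I\otimes\Gamma(V).
\]
Let $J$ be the size of $\Gamma(U)\otimes\Gamma(V)$. This matrix has eigenvalues $\pm|U||V|$. In an orthonormal basis of its eigenvectors, $S_y[U,V]$ is a direct sum of $J$ matrices $S_y(|U|,\pm|V|)$.

For $y\in[0,y_1]$ and a unit vector $\psi\in\R^{J+1}$, consider the following model. The pair $(U_t,V_t)$ is as above. Given the past, $Z_t$ is independent of $(U_t,V_t)$, and is centered Gaussian with covariance
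\[
I+S_0[U_{t-1},V_{t-1}]\otimes(I-\psi\psi')+S_y[U_{t-1},V_{t-1}]\otimes\psi\psi' .
\]
The columns of $G$ are linear in $(U,V)$. So this is a BEKK model of order $(0,1)$ with $C=I$, and it can be written with $N=m^2$. These models form a family with $J+1$ free parameters. Let $\Theta_1$ be the set of all BEKK parameters representing them. It is closed, and it is bounded because $\Tr\cA_1(I)=\sum_s\norm{A_{1s}}^2$.

Let $\theta_0$ correspond to $y=0$. The conditional covariance of $Z_t$ is at most $c(1+|U_{t-1}|^2+|V_{t-1}|^2)I$, so $E|X_t|^s<\infty$. If $s\ge2$, the covariance $\Sigma$ of $X_t$ satisfies $\Sigma=I+\cA_1(\Sigma)$. By positivity this implies $\rho(\cA_1)<1$, which is B2.

In the basis above, $Z_{t+1}$ splits into $J(J+1)$ conditionally independent vectors in $\R^\ell$. Regress the last coordinate of each on its other coordinates. The standardized residuals form a $J\times(J+1)$ matrix $\zeta_{t+1}$. Under $\theta_0$ these matrices are i.i.d.\ standard Gaussian and independent of the process $(U,V)$. The parameter $(y,\psi)$ changes only the covariance of the rows of $\zeta_{t+1}$, from $I$ to $I-r_t\psi\psi'$, where
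\[
r_t=\frac{|U_t|^2\varphi_y(1/\pi_t)}{\varsigma(|U_t|,|V_t|)} .
\]
Therefore
\begin{equation}\label{eq:lr}
\Lambda_n(y,\psi)=\frac12\sum_{t=0}^{n-1}\Bigl[-J\log(1-r_t)-\frac{r_t}{1-r_t}|\zeta_{t+1}\psi|^2\Bigr].
\end{equation}

Work on the event of Lemma \ref{lem:excursion}, with $\eta=\ell^{-4}/4$ and the first admissible $\tau$. Take $n=\tau+1$ and $y=1/\pi_\tau$, which is at most $y_1$ for large $x$. Take $\psi$ in the kernel of $\zeta_{\tau+1}$. By Lemma \ref{lem:pencil},
\[
1-r_\tau\le\frac{\ell^3}{|U_\tau|^2\varphi(y)}\le\ell^4x^{-\alpha\kappa}.
\]
So the term $t=\tau$ contributes at least $\frac J2\alpha\kappa\log x-c$ to \eqref{eq:lr}.

For $z\ge y$ we have $0\le\varphi_y(z)\le\varphi'(y)z\le\ell y^{\ell-1}z$ and $\varphi(z)\ge z\min(1,z)^{\ell-1}/\ell$. Hence, for $t<\tau$,
\[
0\le r_t\le\ell^2(\bar\pi_t/\pi_\tau)^{\ell-1},\qquad\text{so that}\qquad\sum_{t<\tau}r_t^2\le\tfrac14 .
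\]
Given $(U,V)$ and $\zeta_{\tau+1}$, the variables $|\zeta_{t+1}\psi|^2$, $t<\tau$, are independent and $\chi^2_J$-distributed. The sum of the terms $t<\tau$ in \eqref{eq:lr} therefore has conditional mean at least $-c$ and conditional variance at most $c$. By Chebyshev's inequality, it is bounded below by a constant with conditional probability at least $1/2$.

Thus, for every large integer $x$, with probability at least $p_*/2$ there is $n\le x^\alpha+1$ such that
\[
\sup_{\Theta_1}\Lambda_n\ge\tfrac J2\alpha\kappa\log x-c .
\]
With probability at least $p_*/2$ this happens for infinitely many $x$. The corresponding $n$ tend to infinity, because each supremum is finite. Hence
\[
\PP\Bigl(\limsup_{n\to\infty}\frac{\sup_{\Theta_1}\Lambda_n}{\log n}\ge\frac{J\kappa}2\Bigr)\ge\frac{p_*}2 .
\]
Initial values affect only the first term of the likelihood. So on this event any penalty $c_n=o(\log n)$ selects $\Theta_1$ infinitely often.

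If $s<4/3$, take $\upsilon<2/3$, $\ell$ large and $\alpha$ close to $2\ell-2$. Then we may choose $\kappa>1$. Taking $J$ large gives $J\kappa/2>(J+1)/2$, and the BIC also selects $\Theta_1$ infinitely often with positive probability. \qed

\end{document}
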